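\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\essinf}{ess\,inf}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{Can Nash allocations be found?\\ Lower bounds for decomposing systemic risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Nash allocation of systemic risk requires a decomposition of the aggregation function into one concave, increasing piece per bank. Ararat and Feinstein proved uniqueness for decompositions with a small self-preferential constant and asked for a general method to find the best decomposition. For aggregation functions of $N$ banks given by linear programs, we prove that deciding whether a given constant is achievable is EXPTIME-complete. Separating the constant $1/N$ from the absence of any finite constant takes worst-case time exponential in $N$, without any complexity assumption. So does computing the Nash allocation from the aggregation function and the banks' loss budgets. The separation problem remains PSPACE-hard when an inverse-polynomial error is allowed. We then study Eisenberg-Noe networks in which every bank has obligations to society and owes more in total than it is owed. Up to constants, the natural decomposition is the only self-preferential one. None exists once a guarantee fund covers a positive part, short of all, of the obligations to society.
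\end{abstract}

\section{Introduction}\label{sec:intro}

Losses in a financial system are produced jointly, but capital is held by individual banks. Systemic risk measures address the first fact. They combine the positions of all banks through an \emph{aggregation function} and test whether the outcome is acceptable \citep{chen2013}. When capital is added before aggregation, the result is a whole set of acceptable capital vectors \citep{feinstein2017,armenti2018}, from which a regulator must select one. This work concerns these \emph{sensitive} systemic risk measures.

\citet{af2025} proposed to make the selection through a game. The aggregation function is written as a sum of $N$ concave, increasing pieces, and each bank holds the least capital that makes its own piece acceptable. Under a feasibility condition an equilibrium, called a \emph{Nash allocation}, exists. It is unique if the \emph{self-preferential constant}, which compares the effect of another bank's capital with that of a bank's own, is below $1/(N-1)$. Their decompositions come from two sources:
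\begin{itemize}
\item \textbf{Natural decompositions:} The model itself may attribute losses to banks. The main example is the clearing system of \citet{eisenberg2001}, for which one convex program yields a Nash allocation.
\item \textbf{Minimal decompositions:} Otherwise, one minimizes the self-preferential constant over decompositions. They prove that a minimizer exists when some feasible decomposition has a finite constant, and they leave open the design of a general numerical method.
\end{itemize}
We ask how far these two sources reach, and we make three contributions.

First, we prove an \textbf{unconditional exponential lower bound for minimal decompositions}. For aggregation functions given by linear programs, deciding whether a given constant is achievable is EXPTIME-complete. It is just as hard to distinguish the constant $1/N$, which guarantees uniqueness, from the absence of any finite constant. For functions with values in $[-1,1]$, this distinction remains PSPACE-hard if the pieces need only sum to the aggregation function within $N^{-2}$ (Theorem~\ref{thm:decomp}).

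Second, we prove the same exponential \textbf{lower bound for the Nash allocation itself} when the input consists of the aggregation function, a loss budget for each bank, and a shock. It holds for two scenarios and the expectation risk measure, on instances where all self-preferential decompositions with these budgets give the same allocation (Theorem~\ref{thm:nash}). On the same instances, the minimal total capital is the value of a linear program of polynomial size.

Third, we show that \textbf{a guarantee fund destroys the Eisenberg-Noe decomposition}. Suppose that every bank has obligations to society and owes more in total than it is owed. Let a fund absorb the first $F$ units of society's losses, where $F$ is positive and smaller than society's claims. Then every decomposition is proportional, and none is self-preferential (Theorem~\ref{thm:EN} and Corollary~\ref{cor:EN}). As $F\downarrow0$, the least error of a self-preferential approximation is $(1-1/N+o(1))F$, which is achieved by dividing the fund among the banks in advance (Theorem~\ref{thm:approx}).

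Section~\ref{sec:lit} discusses related work. Section~\ref{sec:background} gives the definitions and two lemmas. Section~\ref{sec:hard} proves the computational lower bounds, Section~\ref{sec:EN} treats the Eisenberg-Noe system, and Section~\ref{sec:conclusion} concludes.

\subsection{Literature Review and Decompositions of Concave Functions}\label{sec:lit}

Systemic capital has also been allocated by minimizing total capital \citep{feinstein2017,armenti2018}, by axioms \citep{brunnermeier2019}, and by duality \citep{biagini2020}. Our bounds do not apply to those rules. The closest earlier result is \citet[Proposition~B.15]{af2025}: symmetric, twice continuously differentiable decompositions of a certain mean-field term have constant at least $1$. Our bounds need neither symmetry nor smoothness. We know of no earlier complexity bound for minimal decompositions. Financial networks with credit default swaps are PPAD-hard to clear \citep{schuldenzucker2017,certik2026}, whereas our aggregation functions can be evaluated in polynomial time.

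A concave summand is affine wherever the sum is. This observation underlies the theory of Minkowski summands \citep{shephard1963} and of extremal convex functions \citep{johansen1974,bronshtein1978}, and it is also the first step in the mean-field bound above. Lemma~\ref{lem:affine} is a quantitative form of it, and the second part of Theorem~\ref{thm:EN} is an analogue of the classical indecomposability of pyramids. On the computational side, \citet{gao2001} proved that integral decomposability of lattice polygons is NP-complete. \citet{hertrich2024} showed that a Minkowski summand can need a much larger linear program than the sum. That decompositions over a fixed polyhedral complex are described by linear constraints, as in our upper bound, is well known; see, e.g., \citet{brandenburg2025}.

Our reduction passes through an exponentially large linear system. The hardness of such systems follows familiar lines: the simulation of computations by linear constraints \citep{dobkin1979} and the complexity of succinct Markov decision processes \citep{littman1997}. Cutting off the corners of a cube is also a standard device \citep{chvatal1989}. The new step is to make the banks' shares of these corners solve the system, with an error that does not grow with the dimension.

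\section{Background and Notation}\label{sec:background}

Let $N\geq2$ and $[N]:=\{1,\ldots,N\}$. We write $e_i$ for the unit vectors, $\one$ for a vector of ones, and $|x|$ for the $\ell^1$-norm. Inequalities between vectors and the positive part $x^+$ are componentwise. Algorithms are deterministic, and rational inputs are written in binary. Results of \citet{af2025} are numbered as in the version of November 21, 2025.

\subsection{Nash Allocations}

An \textbf{aggregation function} is a continuous, concave, increasing function $\Lambda\colon\R^N_+\to\R$, extended by $-\infty$ outside $\R^N_+$. These are the single-element aggregation functions of \citet{af2025} with domain $\R^N_+$. We call $\Lambda$ a \textbf{linear programming aggregation function} if it is given as
\begin{equation}\label{eq:LP}
\Lambda(x)=\max\{c^\top\xi \mid A\xi\leq Gx+d\}
\end{equation}
with rational data, $G\geq0$ entrywise, and $\Lambda(0)$ finite.

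\begin{definition}\label{defn:decomp}
Let $\varepsilon\geq0$. A collection $(\Lambda_i)_{i\in[N]}$ of aggregation functions is an \textbf{$\varepsilon$-decomposition} of $\Lambda$ if $\Lambda-\varepsilon\leq\sum_{i\in[N]}\Lambda_i\leq\Lambda$. It is a \textbf{decomposition} if $\varepsilon=0$. We consider two further properties:
\begin{enumerate}
\item \textbf{Constant $L\in[0,\infty)$:} $\Lambda_i(x+L\delta e_i)\geq\Lambda_i(x+\delta e_j)$ for all $i\neq j$, $x\in\R^N_+$, and $\delta\geq0$. The collection is \textbf{self-preferential} if it has a constant $L<1$.
\item \textbf{Self-feasible:} For each $i\in[N]$, there is $t\geq0$ with $\Lambda_i(te_i)>0$.
\end{enumerate}
\end{definition}

Any collection of aggregation functions whose sum is uniformly within $\varepsilon/2$ of $\Lambda$ becomes an $\varepsilon$-decomposition after a constant is subtracted from one piece.

Let $\rho$ be a coherent risk measure that is continuous from above, and let the shock $X$ be a bounded random vector. Set $\underline m:=-\essinf X$. The systemic risk measure is $R(X):=\{m\geq\underline m\mid\rho(\Lambda(X+m))\leq0\}$. Given a decomposition, a vector $m\geq\underline m$ is a \textbf{Nash allocation} at $X$ if
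\[
m_i=\inf\{t\geq\underline m_i\mid\rho(\Lambda_i(X+(t,m_{-i})))\leq0\},\qquad i\in[N],
\]
where $(t,m_{-i})$ is $m$ with its $i$th entry replaced by $t$. By \citet[Corollaries~3.9 and~3.16]{af2025}, a self-feasible decomposition has a Nash allocation, its Nash allocations belong to $R(X)$, and there is only one if it has a constant $L<1/(N-1)$.

\begin{remark}
One may also decompose $\Lambda(x+m)$ into pieces $\Lambda_i(x,m)$ of two arguments. The sections $\Lambda_i(0,\cdot)$ then form a decomposition in our sense, and they inherit the constant and self-feasibility. Hence our nonexistence results cover such pieces too.
\end{remark}

\subsection{Properties of Decompositions}

\begin{lemma}\label{lem:affine}
Let $(\Lambda_i)_{i\in[N]}$ be an $\varepsilon$-decomposition of $\Lambda$, and let $\Lambda_S:=\sum_{i\in S}\Lambda_i$ for $S\subseteq[N]$.
\begin{enumerate}
\item On a segment where $\Lambda$ is affine, $\Lambda_S$ exceeds the linear interpolation of its endpoint values by an amount in $[0,\varepsilon]$. In particular, if $\varepsilon=0$, then $\Lambda_S$ is affine on every convex set where $\Lambda$ is affine.
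\item Suppose that $\Lambda(x+t\xi+t'\xi')=\phi(t)+\psi(t')$ for $t,t'\in[0,1]$, where $\phi,\psi$ are real-valued and piecewise affine with at most three pieces each. Then
\[
|\Lambda_S(x+\xi+\xi')-\Lambda_S(x+\xi)-\Lambda_S(x+\xi')+\Lambda_S(x)|\leq18\varepsilon.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By concavity, each $\Lambda_i$ exceeds its interpolation by a nonnegative amount. These amounts sum to at most $\varepsilon$, which proves the first claim. For the second, cut the parallelogram into at most nine smaller ones on which $\Lambda$ is affine. In each of them, the average of $\Lambda_S$ over the endpoints of either diagonal is between $0$ and $\varepsilon$ below its value at the center. The alternating sum over the four corners is therefore at most $2\varepsilon$ in absolute value. These alternating sums add up to the one in the statement.
\end{proof}

Suppose that $\Lambda$ is bounded. Then so is each piece, since $\Lambda_i\leq\sup\Lambda-\sum_{j\neq i}\Lambda_j(0)$. We define the \textbf{losses} $\ell:=\sup\Lambda-\Lambda$ and $\ell_i:=\sup\Lambda_i-\Lambda_i$, which are nonnegative, convex, and decreasing. We call $\sup\Lambda_i$ the \textbf{budget} of bank $i$, because its constraint reads $\rho(-\ell_i(X+m))\leq\sup\Lambda_i$. The next lemma shows that banks whose capital no longer helps the system bear almost none of its loss.

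\begin{lemma}\label{lem:solvent}
Let $(\Lambda_i)_{i\in[N]}$ be an $\varepsilon$-decomposition of a bounded aggregation function $\Lambda$.
\begin{enumerate}
\item There is $\kappa\in[0,\varepsilon]$ such that $\ell-\kappa\leq\sum_{i\in[N]}\ell_i\leq\ell+\varepsilon-\kappa$.
\item Suppose that the collection has a finite constant. If $\Lambda(x+t\sum_{i\in S}e_i)=\Lambda(x)$ for all $t\geq0$, then $\sum_{i\in S}\ell_i(x)\leq\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
All suprema are limits along $x+t\one$ as $t\to\infty$. Hence $\kappa:=\sup\Lambda-\sum_i\sup\Lambda_i$ lies in $[0,\varepsilon]$, and the first claim follows. If $L$ is a constant, then $N-1$ applications of its definition give
\[
\Lambda_i(x+t\one)\leq\Lambda_i\big(x+(1+(N-1)L)te_i\big).
\]
Thus, along the ray $x+t\sum_{j\in S}e_j$, each $\Lambda_i$ with $i\in S$ increases by $\ell_i(x)$ in the limit. The other pieces do not decrease, and the sum of all pieces increases by at most $\varepsilon$.
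\end{proof}

\section{Complexity of Nash Allocation Rules}\label{sec:hard}

In Section~\ref{sec:encode}, we build a small linear program whose decompositions encode the solutions of an exponentially large linear system. In Section~\ref{sec:bounds}, we deduce the lower bounds.

\subsection{Encoding Linear Systems}\label{sec:encode}

\begin{definition}
Let $V:=\{0,1\}^n$ and let $o\in V$ be the zero word. A \textbf{triple system} is a nonempty set $\Tr\subseteq V^3\setminus\{(o,o,o)\}$ that is invariant under permutations of the three words. It is presented by a layered directed graph with $n$ layers of edges labeled in $\{0,1\}^3$, whose source-to-sink paths spell exactly the triples in $\Tr$. A function $w\colon V\to[0,1]$ is a \textbf{$\delta$-solution} if
\[
w(o)\leq\delta,\qquad |w(v^1)+w(v^2)+w(v^3)-1|\leq\delta\quad\text{for all }\bv=(v^1,v^2,v^3)\in\Tr.
\]
A \textbf{solution} is a $0$-solution.
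\end{definition}

Fix a triple system $\Tr$ and let $N:=3n+5$. We describe the banks by their shortfalls $y=(\one-x)^+\in[0,1]^N$, written as
\[
y=(y_1,y_2,u),\qquad u=(\theta,\sigma_1,\sigma_2,z),\qquad z=(z^1,z^2,z^3)\in([0,1]^n)^3.
\]
For $i\in\{1,2\}$, $k\in\{1,2,3\}$, $v\in V$, and $\bv\in V^3$, define
\begin{align*}
g_i(y)&:=4N(2y_i-1)+3\theta+4|z|,\\
h_{k,v}(y)&:=y_1+y_2-\tfrac32-\theta-|z^k-v|,\\
\hat h_{i,\bv}(y)&:=y_i+\sigma_i-\tfrac32-\theta-|z-\bv|.
\end{align*}
These functions are affine on the cube, because $v$ and $\bv$ are binary. We call $h_{k,v}$ and $\hat h_{i,\bv}$ the \emph{corner terms}. Let $(\mu_1(\bv),\mu_2(\bv))$ equal $(2,1)$ for $\bv\in\Tr$, equal $(3,0)$ for $\bv=(o,o,o)$, and equal $(0,0)$ otherwise. For a rational $B>0$, set
\begin{equation}\label{eq:H}
H:=g_1^++g_2^++\sum_{k,v}h_{k,v}^++\sum_{i,\bv}\mu_i(\bv)\hat h_{i,\bv}^+,\qquad
\Lambda^\Tr(x):=B-H((\one-x)^+).
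\end{equation}

The idea is that $g_i^+$ and $\hat h_{i,\bv}^+$ can only be attributed to bank $i$, while banks $1$ and $2$ may share each $h_{k,v}^+$. These shares are the unknowns. Every corner term decreases in $\theta$, so the monotonicity of a bank's piece limits how many of them it can bear at once.

\begin{proposition}\label{prop:complete}
The function $\Lambda^\Tr$ is a linear programming aggregation function, its program can be computed in polynomial time, and $0=H(0)\leq H\leq16N$. If $\Tr$ has a solution and $b_1,\ldots,b_N>0$ sum to $B$, then $\Lambda^\Tr$ has a self-feasible decomposition with constant $1/N$ and budgets $b_1,\ldots,b_N$.
\end{proposition}

\begin{proof}
Since $3\theta+4|z|<4N$, we have $y_i>\frac12\Rightarrow g_i>0\Rightarrow y_i>0$. If $h_{k,v}>0$, then $y_1,y_2>\frac12$ and $|z^k-v|<\frac12$. If $\hat h_{i,\bv}>0$, then $y_i>\frac12$ and $|z-\bv|<\frac12$. At most one vertex of a cube lies at distance less than $\frac12$ from a given point. So at most one $h_{k,v}$ is positive for each $k$, and all positive $\hat h_{i,\bv}$ have the same $\bv$.
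\begin{itemize}
\item \textbf{Monotonicity of $H$:} Every term increases in $y_1,y_2,\sigma_1,\sigma_2$. Consider a point where none of the affine functions above vanishes. If some $h_{k,v}$ is positive, then so are $g_1$ and $g_2$. As $\mu_1+\mu_2\leq3$, the derivative of $H$ is at least $6-3-3$ in $\theta$ and at least $8-1-3$ in each coordinate of $z$. If no $h_{k,v}$ is positive, then any negative slope of $\mu_i(\bv)\hat h_{i,\bv}^+$ is offset by that of $g_i^+$. Thus $H$ is increasing and convex, so $\Lambda^\Tr$ is an aggregation function. Moreover, $H(0)=0$ and $H(\one)=g_1(\one)+g_2(\one)\leq16N$.

\item \textbf{The linear program:} Let $Z$ be a nonempty set of vertices of a cube, and let $d_Z(\zeta):=\min_{v\in Z}|\zeta-v|$. For $t\leq\frac12$,
\[
\sum_{v\in Z}(t-|\zeta-v|)^+=(t-d_Z(\zeta))^+.
\]
The sums in \eqref{eq:H} thereby reduce to six such expressions, with $Z$ equal to $V$, $\Tr$, or $\{(o,o,o)\}$. In each case, $d_Z(\zeta)$ is the length of a shortest path in a layered graph whose edge lengths are affine in $\zeta$. Hence $d_Z(\zeta)\geq r$ if and only if there are node potentials that rise by at most the length along each edge and by at least $r$ from source to sink. This describes the epigraph of $H$ by polynomially many linear constraints. Finally, monotonicity gives
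\[
\Lambda^\Tr(x)=\max\{B-t\mid t\geq H(y),\ y\in[0,1]^N,\ \one-y\leq x\}.
\]

\item \textbf{The decomposition:} Given a solution $w$, let $w^1:=w$ and $w^2:=1-w$. Then
\begin{equation}\label{eq:pack}
\sum_{k}w^i(v^k)+\mu_i(\bv)\leq3\qquad\text{for all }\bv\in V^3,\ i\in\{1,2\}.
\end{equation}
Define $H_j:=0$ for $j\geq3$ and, for $i\in\{1,2\}$,
\[
H_i:=g_i^++\sum_{k,v}w^i(v)h_{k,v}^++\sum_{\bv}\mu_i(\bv)\hat h_{i,\bv}^+.
\]
These functions are convex and sum to $H$. Where $g_i<0$, the function $H_i$ vanishes. Where $g_i>0$, its derivative is at least $8N$ in $y_i$, and we claim that every other partial derivative lies in $[0,8]$. This is immediate except for the lower bound in $\theta$. If no $\hat h_{i,\bv}$ is positive, that derivative is at least $3-3$. If $\hat h_{i,\bv}>0$, then only $h_{1,v^1},h_{2,v^2},h_{3,v^3}$ can be positive among the $h_{k,v}$, and \eqref{eq:pack} applies.

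Therefore $\Lambda_i(x):=b_i-H_i((\one-x)^+)$, $i\in[N]$, is a decomposition with $\sup\Lambda_i=\Lambda_i(e_i)=b_i>0$. Since $g_i>0$ forces $x_i<1$, we have $\partial_j\Lambda_i\leq\partial_i\Lambda_i/N$ almost everywhere on $\R^N_+$ for $j\neq i$. The piecewise affine function $\Lambda_i$ thus increases in the direction $e_i/N-e_j$, which gives the constant $1/N$.\qedhere
\end{itemize}
\end{proof}

The converse holds for every finite constant, and it is stable under errors.

\begin{proposition}\label{prop:sound}
There is an absolute constant $C$ with the following property. If $\Lambda^\Tr$ has an $\varepsilon$-decomposition with a finite constant, then $\Tr$ has a $C\varepsilon$-solution.
\end{proposition}

\begin{proof}
We write $a\lesssim b$ if $a-b$ is at most an absolute constant times $\varepsilon$, and $a\approx b$ if also $b\lesssim a$. For $y\in[0,1]^N$, let $f_i(y):=\ell_i(\one-y)$ for $i\in\{1,2\}$, and let $f_0(y):=\sum_{j\geq3}\ell_j(\one-y)$. These functions are nonnegative, convex, and increasing. By Lemma~\ref{lem:solvent},
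\[
f_0+f_1+f_2\approx H,\qquad f_i\approx0\text{ on }\{y_i=0\}\text{ for }i\in\{1,2\},\qquad f_0\approx0\text{ on }\{u=0\}.
\]
Whenever $H$ is separable on a parallelogram as in Lemma~\ref{lem:affine}(2), the alternating sums of $f_0$, $f_1$, and $f_2$ over its corners are $\approx0$.
\begin{itemize}
\item \textbf{Only two banks bear losses:} Consider the points $(t,0,r\one)$, which we denote by $(t,r)\in[0,1]^2$. No corner term is positive there, and $H=(4N(2t-1)+(12n+3)r)^+$. We have $f_0\approx0$ at $(1,0)$, where $u=0$, and at $(0,1)$, where $H=0$. By convexity, $f_0\approx0$ at $(\frac23,\frac13)$. This point equals $\frac23(\frac12,0)+\frac13(1,1)$, and $H$ is affine between $(\frac12,0)$ and $(1,1)$. Lemma~\ref{lem:affine}(1) and $f_0\geq0$ now give $f_0(1,0,\one)\approx0$. In the same way, $f_0(0,1,\one)\approx0$.

On the square $\{u=\one\}$, the function $H=g_1^++g_2^+$ is separable in $(y_1,y_2)$. Hence $f_0(1,1,\one)\approx0$. By monotonicity,
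\begin{equation}\label{eq:f0}
f_0\approx0\quad\text{on }[0,1]^N.
\end{equation}
In particular, $f_1\approx H$ on $\{y_2=0\}$ and $f_2\approx H$ on $\{y_1=0\}$.

\item \textbf{Away from the corners:} Suppose that no corner term is positive at $y$. Then none is positive on $[0,y_1]\times[0,y_2]\times\{u\}$, where $H=g_1^++g_2^+$ is separable. So
\[
f_1(y)\approx f_1(y_1,0,u)+f_1(0,y_2,u)-f_1(0,0,u)\approx H(y_1,0,u)=g_1^+(y).
\]
The same argument applies to bank $2$. Thus, for $i\in\{1,2\}$,
\begin{equation}\label{eq:away}
f_i(y)\approx g_i^+(y)\quad\text{whenever no corner term is positive at }y.
\end{equation}
Define the convex functions $E_i(u):=f_i(1,1,u)-g_i(1,1,u)$. By \eqref{eq:away}, $E_i\approx0$ whenever $\theta\geq\frac12$. Convexity along $\theta\in\{0,\frac12,1\}$ then gives $E_i\gtrsim0$ whenever $\theta=0$.

\item \textbf{The shares:} Let $\bar z:=\frac12\one\in\R^n$. Define $w^i_k(v):=2E_i(0,0,0,z)$, where $z^k=v$ and the other two blocks of $z$ equal $\bar z$. At the corresponding point, the only positive corner term is $h_{k,v}=\frac12$. Therefore
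\begin{equation}\label{eq:shares}
w^i_k(v)\gtrsim0,\qquad w^1_k(v)+w^2_k(v)\approx1.
\end{equation}
Fix $\bv\in V^3$, keep $y_1=y_2=1$ and $\theta=\sigma_1=\sigma_2=0$, and let $z^k=\bar z+t_k(v^k-\bar z)$ with $t_k\in[0,1]$. Then $H$ is an affine function plus $\sum_k\frac12(1-n(1-t_k))^+$. We apply Lemma~\ref{lem:affine}(2) first to the parameters $t_1$ and $t_2$ with $t_3=0$, and then to the parameters $t_1=t_2$ and $t_3$. Since $E_i(0,0,0,\bar z,\bar z,\bar z)\approx0$ by \eqref{eq:away}, we obtain
\begin{equation}\label{eq:add}
2E_i(0,0,0,\bv)\approx\sum_kw^i_k(v^k).
\end{equation}

\item \textbf{The constraints:} Fix $y_1=1$, $\theta=\sigma_2=0$, and $z=\bv$. As a function of $(\sigma_1,y_2)\in[0,1]^2$,
\[
H=g_1+g_2^++3(y_2-\tfrac12)^++\mu_1(\bv)(\sigma_1-\tfrac12)^+
\]
is separable, because $g_1$ and $g_2$ do not depend on $\sigma_1$. The increment of $f_1$ from $\sigma_1=0$ to $\sigma_1=1$ is therefore the same, up to $\approx$, at $y_2=1$ as at $y_2=0$. At $y_2=0$ we have $f_1\approx H$, so this increment is $\approx\mu_1(\bv)/2$. With \eqref{eq:add},
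\[
2E_1(0,1,0,\bv)\approx\sum_kw^1_k(v^k)+\mu_1(\bv).
\]
On the other hand, $f_1$ increases in $\theta$ while $g_1$ has slope $3$. Hence $E_1(0,1,0,\bv)\leq E_1(\frac12,1,0,\bv)+\frac32\approx\frac32$. Repeating the argument for bank $2$, we get
\begin{equation}\label{eq:pack2}
\sum_kw^i_k(v^k)+\mu_i(\bv)\lesssim3\qquad\text{for all }\bv\in V^3,\ i\in\{1,2\}.
\end{equation}
\end{itemize}
By \eqref{eq:shares} and \eqref{eq:pack2}, we have $\sum_kw^1_k(o)\approx0$, and $\sum_kw^1_k(v^k)\approx1$ for $\bv\in\Tr$. Let $w:=\frac13\sum_kw^1_k$. Averaging over the three cyclic shifts of $\bv$ gives $\sum_kw(v^k)\approx1$ for $\bv\in\Tr$, and $w(o)\approx0$. By \eqref{eq:shares}, truncating $w$ to $[0,1]$ changes each value by $\approx0$.
\end{proof}

\subsection{Lower Bounds}\label{sec:bounds}

Let $\mathsf E$ be the class of languages decidable in time $2^{O(\nu)}$ on inputs of length $\nu$. The following lemma is proved in Appendix~\ref{app:systems}.

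\begin{lemma}\label{lem:systems}
For a fixed language, the following can be computed from the input in polynomial time.
\begin{enumerate}
\item For a language in $\mathsf E$: a triple system with $n=O(\nu)$ that has a solution if and only if the input is not a member.
\item For a language in $\mathsf E$: a solvable triple system with $n=O(\nu)$, and a word $a_0$, such that every solution has $w(a_0)=1$ if the input is a member and $w(a_0)=0$ otherwise.
\item For a language in PSPACE and a fixed $C'>0$: a triple system that has a solution if the input is not a member, and no $(C'/n)$-solution if it is.
\end{enumerate}
\end{lemma}

\begin{theorem}[Minimal decompositions]\label{thm:decomp}
Given a linear programming aggregation function $\Lambda$ and a rational $L\geq0$, it is EXPTIME-complete to decide whether $\Lambda$ has a decomposition with constant $L$. Moreover, consider the task of distinguishing the following cases:
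\begin{itemize}
\item[(a)] $\Lambda$ has a self-feasible decomposition with constant $1/N$;
\item[(b)] $\Lambda$ has no $\varepsilon$-decomposition with a finite constant.
\end{itemize}
Even for functions with values in $[-1,1]$, the following hold.
\begin{enumerate}
\item For $\varepsilon=0$, the task is EXPTIME-hard. There is $\beta>0$ such that no algorithm performs it in time $2^{\beta N}$ times a polynomial in the input length.
\item For $\varepsilon=N^{-2}$, the task is PSPACE-hard.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove the lower bounds first.
\begin{itemize}
\item \textbf{Exact decompositions:} Given $\Tr$, take $B=1$ and $\Lambda:=\Lambda^\Tr/(16N)$, which has values in $[-1,1]$. By Propositions~\ref{prop:complete} and~\ref{prop:sound}, case (a) holds if $\Tr$ has a solution, and case (b) holds with $\varepsilon=0$ otherwise. Lemma~\ref{lem:systems}(1) thus reduces every language in $\mathsf E$ to the task, with $N=O(\nu)$. The class $\mathsf E$ is closed under complementation and, by padding, contains EXPTIME-complete languages. By the time hierarchy theorem \citep{hartmanis1965}, it also contains a language that is not decidable in time $O(2^\nu)$. If $N\leq C''\nu$ for that language, then $\beta:=1/(2C'')$ has the stated property.

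\item \textbf{Approximate decompositions:} An $N^{-2}$-decomposition of $\Lambda$ with a finite constant yields a $(16C/N)$-solution by Proposition~\ref{prop:sound}. Since $N\geq n$, it suffices to apply Lemma~\ref{lem:systems}(3) with $C'=16C$.

\item \textbf{Upper bound:} By duality, \eqref{eq:LP} is the minimum of exponentially many affine functions of polynomial bit length, one for each vertex of the dual program. In exponential time, we list the distinct ones, $a_k$, whose cells $P_k:=\{x\geq0\mid\Lambda(x)=a_k(x)\}$ have nonempty interior. These cells cover $\R^N_+$. By Lemma~\ref{lem:affine}(1), each piece $\Lambda_i$ of a decomposition agrees with an affine function $a_{ik}$ on $P_k$. If the constant is $L$, then
\[
\sum_ia_{ik}=a_k,\qquad a_{ik}\leq a_{il}\text{ on }P_k,\qquad\nabla a_{ik}\geq0,\qquad\partial_ja_{ik}\leq L\,\partial_ia_{ik}
\]
for all $k,l$ and $i\neq j$. Conversely, these conditions make $\Lambda_i:=\min_ka_{ik}$ a decomposition with constant $L$. With Farkas multipliers for the second condition, they form a linear system of exponential size, which can be solved in exponential time.\qedhere
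\end{itemize}
\end{proof}

\begin{remark}
The minimal decomposition problem of \citet[Definition~B.11 and Theorem~B.12]{af2025} also prescribes a point of self-feasibility and a bound on $\sum_i|\Lambda_i(0)|$. The decompositions in case (a) satisfy these conditions with the point $\one$ and the bound $2$. So the optimal value of that problem cannot be approximated within any finite factor in polynomial time. Their Remark~B.13 suggests training neural networks with a penalty for inexact decomposition. By the second part of the theorem, estimating the least achievable error $\varepsilon$ at constant $1/N$ to within $N^{-2}/3$ is PSPACE-hard, however the pieces are represented.
\end{remark}

A regulator needs only the allocation at one shock, and might hope to find it without constructing a decomposition. The next theorem rules this out. Constants can be moved freely between the pieces, so we fix them by including the budgets in the input.

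\begin{theorem}[Nash allocations]\label{thm:nash}
Let $\rho(Y)=-\E[Y]$. There is a family of instances with the following properties. Each instance consists of a linear programming aggregation function $\Lambda$, positive budgets, and a shock $X$ with two equally likely values.
\begin{enumerate}
\item There is a self-feasible decomposition of $\Lambda$ with these budgets and constant $1/N$.
\item Every decomposition with these budgets and a finite constant has the same unique Nash allocation at $X$. It equals either $0$ or $\frac{3}{32N+6}e_1$.
\item Deciding between these two vectors is EXPTIME-hard. For some $\beta>0$, it cannot be done in time $2^{\beta N}$ times a polynomial in the input length.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\Tr$ and $a_0$ from Lemma~\ref{lem:systems}(2), and let $u^*:=(0,0,0,a_0,a_0,a_0)$. Let $X$ take the values $0$ and $(0,0,\one-u^*)$, so that $\underline m=0$. Choose the budgets
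\[
b_1:=\tfrac12g_1(1,1,\one)+\tfrac12g_1(1,1,u^*),\qquad b_2:=16N,\qquad b_j:=1\quad(j\geq3),
\]
and let $\Lambda:=\Lambda^\Tr$ with $B=\sum_ib_i$. The first claim follows from Proposition~\ref{prop:complete}.

Consider any decomposition with these budgets and a finite constant. The proof of Proposition~\ref{prop:sound} applies with $\varepsilon=0$, so each $\approx$ is an equality and the resulting $w$ is a solution. By \eqref{eq:f0} and $f_2\leq16N$, the constraints of banks $2,\ldots,N$ always hold. These banks therefore choose zero capital. If bank $1$ holds $t\in[0,\frac12]$, then its expected loss is
\[
\tfrac12f_1(1-t,1,\one)+\tfrac12f_1(1-t,1,u^*).
\]
This is affine in $t$, because $H$ is affine on both segments. By \eqref{eq:away} and \eqref{eq:add}, it equals $b_1+\frac34w(a_0)$ at $t=0$. By \eqref{eq:away}, it equals $b_1-4N$ at $t=\frac12$. The least acceptable capital is thus $0$ if $w(a_0)=0$, and $3/(32N+6)$ if $w(a_0)=1$. Since $w(a_0)$ records membership in the language, the second claim follows. The third follows as in the proof of Theorem~\ref{thm:decomp}.
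\end{proof}

On these instances, minimizing $\sum_im_i$ over $R(X)$ is a linear program made of two copies of \eqref{eq:LP}. The difficulty therefore comes from the attribution of losses. In particular, the convex program of \citet[Theorem~4.4]{af2025} has no polynomial-time counterpart that takes a general linear programming aggregation function and budgets as input.

\section{Case Study: Eisenberg-Noe Aggregation with a Guarantee Fund}\label{sec:EN}

The functions of Section~\ref{sec:hard} were designed to be hard. We now show that self-preferential decompositions can also fail to exist in a simple financial model.

\subsection{Exact Decompositions}

Bank $i$ owes $\bar p_{ij}\geq0$ to bank $j$, with $\bar p_{ii}=0$, and it owes $\bar p_{i0}$ to society. Let $\bar p_i:=\sum_{j=0}^N\bar p_{ij}$ and $\pi_{ij}:=\bar p_{ij}/\bar p_i$, and let $\pi:=(\pi_{ij})_{i,j\in[N]}$. We write $P:=\sum_{i}\bar p_{i0}$ for society's claims and $s_i:=\bar p_i-\sum_{j\in[N]}\bar p_{ji}$ for the net obligations of bank $i$. The following assumption is in force throughout this section.

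\begin{assumption}\label{asmp:EN}
For each $i\in[N]$, we have $\bar p_{i0}>0$ and $s_i>0$.
\end{assumption}

The second condition follows from the first when interbank claims equal interbank obligations. Both hold in the two-bank example of \citet[Section~4.3.1]{af2025}.

For external assets $x\in\R^N_+$, the clearing payments are the unique solution of $p=\min\{\bar p,x+\pi^\top p\}$. They are concave, increasing, and Lipschitz in $x$ \citep{eisenberg2001}. The unpaid obligations $q(x):=\bar p-p(x)$ solve $q=(s-x+\pi^\top q)^+$. Equivalently, $q=q(x)$ if and only if there is a vector $\eta$ of equities with
\begin{equation}\label{eq:param}
x=s-q+\pi^\top q+\eta,\qquad q,\eta\geq0,\qquad q_i\eta_i=0\quad(i\in[N]).
\end{equation}
Two facts can be read from \eqref{eq:param}. Giving more assets to banks with $q_i=0$ leaves $q$ unchanged, and $q(s+t(x-s))=tq(x)$ for $t\in[0,1]$. Summing its coordinates shows that the shortfall in payments to society is
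\begin{equation}\label{eq:conserve}
Q(x):=\sum_{i}\pi_{i0}q_i(x)=P-|x|+|\eta|.
\end{equation}
Fix $\gamma\in(0,1)$, and suppose that a guarantee fund covers this shortfall up to $F\in[0,P)$. Society's receipts in excess of the required amount $\gamma P$ are
\[
\Lambda^F(x):=(1-\gamma)P-(Q(x)-F)^+.
\]
This is a bounded aggregation function. For $F=0$, it is the Eisenberg-Noe aggregation function. The natural decomposition $\pi_{i0}p_i-\gamma\bar p_{i0}$ of $\Lambda^0$ is self-feasible and has constant $\max_i(1-\pi_{i0})<1$ \citep[Proposition~4.2]{af2025}. Those authors leave open whether a different decomposition could be minimal.

\begin{theorem}\label{thm:EN}
Under Assumption~\ref{asmp:EN}, the following hold.
\begin{enumerate}
\item Every decomposition of $\Lambda^0$ with a finite constant equals the natural one up to additive constants.
\item If $0<F<P$, then every decomposition of $\Lambda^F$ has the form $\Lambda_i=\alpha_i\Lambda^F+d_i$, where $\alpha_i\geq0$, $\sum_i\alpha_i=1$, and $\sum_id_i=0$.
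\end{enumerate}
\end{theorem}

\begin{proof}
We treat the two cases separately.
\begin{itemize}
\item \textbf{Without a fund:} Fix $D\subseteq[N]$. Consider the pairs $(q,\eta)\geq0$ with $q$ supported on $D$ and $\eta$ supported outside $D$ for which \eqref{eq:param} gives $x\geq0$. They form a convex set, which contains all sufficiently small such pairs because each $s_i>0$. On this set $Q$ is linear, so each $\ell_i$ is affine by Lemma~\ref{lem:affine}(1). By Lemma~\ref{lem:solvent}(2), $\ell_i$ vanishes wherever $q_i=0$. Hence $\ell_i=0$ for $i\notin D$, and $\ell_i=c_iq_i$ for some number $c_i$ when $i\in D$. The identity $\sum_i\ell_i=Q$ forces $c_i=\pi_{i0}$. Every $x\geq0$ arises from some $D$, so $\ell_i=\pi_{i0}q_i$ everywhere.

\item \textbf{With a fund:} Fix $i$ and let $f:=\ell_i$, so that $0\leq f\leq(Q-F)^+$. The open set $U:=\{x\in(0,\infty)^N\mid Q(x)>F\}$ is nonempty by \eqref{eq:conserve}. It is connected, since any two of its points are joined within $U$ to their componentwise minimum. For $x\in U$, define
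\[
\chi(x):=s+\frac{F}{Q(x)}(x-s).
\]
Then $Q(\chi(x))=F$, so $f(\chi(x))=0$. Moreover, $\Lambda^F$ is affine between $\chi(x)$ and $x$, and hence so is $f$.

Let $x\in U$ be a point where $f$ and $Q$ are differentiable. Affinity on this segment gives $\nabla f(x)^\top(x-\chi(x))=f(x)$, that is,
\begin{equation}\label{eq:radial}
\frac{\nabla f(x)^\top(x-s)}{Q(x)}=\frac{f(x)}{Q(x)-F}.
\end{equation}
For every $x'\in U$, convexity gives $0=f(\chi(x'))\geq f(x)+\nabla f(x)^\top(\chi(x')-x)$, with equality at $x'=x$. Since $F>0$, the function $x'\mapsto\nabla f(x)^\top(x'-s)/Q(x')$ has a maximum at $x$. Setting its gradient to zero and using \eqref{eq:radial}, we find
\[
\nabla f(x)=\frac{f(x)}{Q(x)-F}\nabla Q(x).
\]
The locally Lipschitz function $f/(Q-F)$ therefore has zero gradient almost everywhere on $U$, and so it equals a constant $\alpha_i\geq0$. By continuity, $\ell_i=\alpha_i(Q-F)^+$ on $\R^N_+$. Summing over $i$ gives the conditions on the coefficients.\qedhere
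\end{itemize}
\end{proof}

The first part shows that the natural decomposition is minimal. The second has the following consequences for the game.

\begin{corollary}\label{cor:EN}
Let Assumption~\ref{asmp:EN} hold and let $0<F<P$.
\begin{enumerate}
\item No decomposition of $\Lambda^F$ is self-preferential.
\item If $F+\max_i\bar p_i\leq\gamma P$, then no decomposition of $\Lambda^F$ is self-feasible.
\item Consider a decomposition that has a Nash allocation at some shock. There are a nonempty set $S\subseteq[N]$ and a number $\tau$ such that, for every $X$, its Nash allocations are exactly the minimal elements of
\begin{equation}\label{eq:minimal}
\{m\geq\underline m\mid\rho(\Lambda^F(X+m))\leq\tau,\ m_j=\underline m_j\text{ for all }j\notin S\}.
\end{equation}
\end{enumerate}
\end{corollary}

\begin{proof}
Near $x=0$ all banks default, so $\eta=0$. By \eqref{eq:conserve}, $\Lambda^F$ is a constant plus $|x|$ there. A piece with $\alpha_i>0$ thus requires $L\geq1$.

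Next, bank $i$ pays in full at $\bar p_ie_i$. Hence $Q(te_i)\geq Q(\bar p_ie_i)\geq P-\bar p_i$ for all $t\geq0$. Under the condition in the second claim, $\Lambda^F(te_i)\leq F+\bar p_i-\gamma P\leq0$. Self-feasibility would then give $d_i>0$ for every $i$, contradicting $\sum_id_i=0$.

Finally, $g(m):=\rho(\Lambda^F(X+m))$ is continuous and decreasing, and the constraint of bank $i$ is $\alpha_ig(m)\leq d_i$. If $\alpha_i=0$, then this constraint always holds, because a Nash allocation exists at some shock. Let $\tau$ be the minimum of $d_i/\alpha_i$ over the banks with $\alpha_i>0$, and let $S$ be the set of minimizers. At a Nash allocation, $g(m)\leq\tau$. A bank outside $S$ then has a slack or vacuous constraint, so it chooses $\underline m_j$. The banks in $S$ share the constraint $g\leq\tau$. By monotonicity, none of them can reduce its capital if and only if $m$ is minimal in \eqref{eq:minimal}. The same observations show that each minimal element is a Nash allocation.
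\end{proof}

The condition in the second claim holds when the fund and each bank are small relative to the system. In that case, no decomposition meets the hypotheses of the existence theorem of \citet{af2025}. The third claim shows that dropping self-feasibility does not restore a selection rule. The game exempts a fixed set of banks from all but their lowest admissible capital, and it accepts every minimal division among the rest. For the symmetric choice $\Lambda_i=\Lambda^F/N$, every minimal element of $R(X)$ is a Nash allocation.

\subsection{Approximate Decompositions}

An $\varepsilon$-decomposition still leads to acceptable allocations, because its pieces sum to at most $\Lambda^F$ and $\rho$ is subadditive. Ignoring the fund gives a self-preferential one with $\varepsilon=F$. We show that, for a small fund and many banks, almost nothing better is possible.

\begin{theorem}\label{thm:approx}
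Let Assumption~\ref{asmp:EN} hold and let $0<F<P$. Then $\Lambda^F$ has a self-feasible, self-preferential $\varepsilon$-decomposition with $\varepsilon=(1-1/N)F$. Conversely, suppose that $[N]$ is partitioned into $k\geq2$ groups $S_1,\ldots,S_k$ with $\sum_{i\in S_a}\pi_{i0}s_i\geq W\geq F$ for each $a$. Then every $\varepsilon$-decomposition of $\Lambda^F$ with a finite constant satisfies
\[
\varepsilon\geq\left(\frac{W}{W+F}-\frac1k\right)F.
\]
In particular, for a fixed network, the infimum of these errors is $(1-1/N+o(1))F$ as $F\downarrow0$.
\end{theorem}

\begin{proof}
For the construction, let $\Lambda_i:=(1-\gamma)\bar p_{i0}-(\pi_{i0}q_i-F/N)^+$. This is an increasing concave function of the natural piece, so it inherits the constant. It is positive when bank $i$ pays in full. For $z\in\R^N_+$,
\[
0\leq\sum_i(z_i-F/N)^+-(|z|-F)^+\leq(1-1/N)F.
\]
The first inequality is subadditivity. The second holds because the sum is either zero or at most $|z|-F/N$. Taking $z_i=\pi_{i0}q_i$ proves the first claim.

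For the lower bound, given $z\in[0,W]^k$, set $q_i:=z_as_i/\sum_{j\in S_a}\pi_{j0}s_j$ for $i\in S_a$. Then $0\leq q\leq s$, so $x(z):=s-q+\pi^\top q\geq0$. By \eqref{eq:param}, $q=q(x(z))$, and hence $Q(x(z))=|z|$. The functions $f_a(z):=\sum_{i\in S_a}\ell_i(x(z))$ are convex and nonnegative. By Lemma~\ref{lem:solvent},
\[
f_a(Fe_a)\leq\varepsilon-\kappa,\qquad f_a(W(\one-e_a))\leq\varepsilon,\qquad\sum_af_a(z)\geq|z|-F-\kappa.
\]
Let $\lambda:=F/(W+F)\leq\frac12$ and $t:=\lambda W=(1-\lambda)F$. For each $a$, we have $t\one=(1-\lambda)Fe_a+\lambda W(\one-e_a)$. Convexity gives $f_a(t\one)\leq\varepsilon-(1-\lambda)\kappa$. Summing over $a$,
\[
kt-F-\kappa\leq k\varepsilon-k(1-\lambda)\kappa\leq k\varepsilon-\kappa,
\]
so $\varepsilon\geq t-F/k$. For the last claim, take singleton groups and $W=\min_i\pi_{i0}s_i$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For sensitive systemic risk measures, the Nash allocation rule depends on having an attribution of losses in advance. Recovering a self-preferential attribution from a linear programming aggregation function takes exponential time in the worst case, and so does finding the resulting allocation. Under Assumption~\ref{asmp:EN}, the Eisenberg-Noe model has exactly one such attribution up to constants, and an arbitrarily small guarantee fund removes it.

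These results do not affect models in which a suitable decomposition is given, nor the rule of \citet{af2025} for insensitive systemic risk measures. Two questions remain open. We do not know whether the computational bounds persist for submodular aggregation functions. It would also be useful to know whether a game with nonconcave pieces can treat guarantee funds while retaining a unique equilibrium.

\appendix

\section{Hard Triple Systems}\label{app:systems}

We use Turing machines with one tape of prescribed length, on which a move beyond either end leaves the head in place. Each state is accepting, rejecting, existential, universal, or random. A configuration $a$ of the last three kinds has two successors $a'$ and $a''$, possibly equal.

Let $\val_0$ be the indicator of the accepting configurations. Define $\val_{t+1}(a)$ as the maximum, minimum, or average of $\val_t(a')$ and $\val_t(a'')$ when $a$ is existential, universal, or random, respectively. Accepting and rejecting configurations keep their values. The increasing limit $\val$ satisfies the same recursion. We rely on two results, stated for the initial configuration $a_0$.
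\begin{itemize}
\item \textbf{Alternation} \citep{chandra1981}: Every language in $\mathsf E$ has a machine with $O(\nu)$ cells and no random states such that $\val(a_0)=1$ for members and $\val(a_0)=0$ otherwise.
\item \textbf{Public-coin interactive proofs} \citep{shamir1992,goldwasser1986}: Every language in PSPACE has a machine without universal states that halts from $a_0$ within a polynomial number $T$ of steps, such that $\val(a_0)\geq\frac23$ for members and $\val(a_0)\leq\frac13$ otherwise.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:systems}]
For each configuration $a$, introduce unknowns $w_a,\bar w_a,\hat w_a,r_{a1},\ldots,r_{a4}\in[0,1]$. Writing $0$ for the unknown $w(o)$, impose
\[
\begin{array}{ll}
\text{every }a: & w_a+\bar w_a+0=1,\quad \hat w_a+\hat w_a+\bar w_a=1;\\[2pt]
\text{accepting }a: & w_a+0+0=1;\\[2pt]
\text{existential }a: & w_{a'}+\bar w_a+r_{a1}=1,\quad w_{a''}+\bar w_a+r_{a2}=1;\\[2pt]
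\text{random }a: & \hat w_{a'}+\hat w_{a''}+\bar w_a=1;\\[2pt]
\text{universal }a: & w_a+r_{a1}+r_{a2}=1,\quad w_{a'}+r_{a1}+r_{a3}=1,\quad w_{a''}+r_{a2}+r_{a4}=1.
\end{array}
\]
\begin{itemize}
\item \textbf{Presentation:} Name each unknown by a nonzero tag of constant length followed by its configuration. Use a constant number of bits per cell, and record the state at the head. A finite automaton reading three names in parallel can check the tags, the presence of exactly one head in each, and the successor relations, since a successor differs only next to the head. Unrolling this automaton presents the triples and their permutations by a layered graph with $O(n)$ edges. Here $n$ is linear in the tape length, and it can be increased by appending zeros to all names. One further equation adds at most six paths. Unused words are unconstrained.

\item \textbf{A solution:} Take $w_a=\val(a)$, $\bar w_a=1-\val(a)$, and $\hat w_a=\val(a)/2$. For existential $a$, take $r_{a1}=\val(a)-\val(a')$ and $r_{a2}=\val(a)-\val(a'')$. For universal $a$ with $\val(a)=\val(a')$, take $r_{a1}=1-\val(a)$, $r_{a2}=r_{a3}=0$, and $r_{a4}=1-\val(a'')$. The case $\val(a)=\val(a'')$ is symmetric.

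\item \textbf{Bounds on all solutions:} In a solution, $w_a=1$ for accepting $a$, $w_a\geq\max\{w_{a'},w_{a''}\}$ for existential $a$, and $w_a\geq w_{a'}+w_{a''}-1$ for universal $a$. Without random states, $\val_t$ is binary, and induction gives $w_a\geq\val(a)$.

In a $\delta$-solution, $|w_a+\bar w_a-1|\leq2\delta$ and $|2\hat w_a-w_a|\leq3\delta$. It follows that $w_a\geq1-3\delta$ for accepting $a$, $w_a\geq\max\{w_{a'},w_{a''}\}-3\delta$ for existential $a$, and $w_a\geq\frac12(w_{a'}+w_{a''})-6\delta$ for random $a$. Without universal states, induction gives $w_a\geq\val_t(a)-6(t+1)\delta$.
\end{itemize}
For the first claim, use the alternating machine and add the equation $w_{a_0}+w_{a_0}+r=1$ with a new unknown $r$. This expresses $w_{a_0}\leq\frac12$, so the system is solvable if and only if $\val(a_0)=0$.

For the second, combine alternating machines for the language and its complement, with disjoint sets of states and initial configurations $a_0$ and $a_1$. Add the equation $w_{a_0}+w_{a_1}+0=1$. The solution above satisfies it. Since $w_a\geq\val(a)$ and $\val(a_0)+\val(a_1)=1$, every solution has $w_{a_0}=\val(a_0)$. The required word is the name of $w_{a_0}$.

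For the third, use the interactive proof machine and add $w_{a_0}+w_{a_0}+r=1$. The system is solvable for nonmembers. For members, a $\delta$-solution satisfies
\[
\tfrac23-6(T+1)\delta\leq w_{a_0}\leq\tfrac12(1+\delta),
\]
so $\delta\geq1/(42(T+1))$. It remains to pad the names until $n>42C'(T+1)$.
\end{proof}

\end{document}
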